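# A uniform discrete variant of Farkas' Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartl and Dubey proved a discrete variant of Farkas' Lemma for modules over a linearly ordered commutative ring that satisfies a hypothesis on its zero divisors. We prove it for every non-zero linearly ordered commutative ring, associative and unital or not, and for a class of non-commutative rings. The scaling factor is explicit and depends on the constraints alone. Among associative rings without zero divisors, our class is the largest possible. For associative unital rings, we also determine when no scaling is needed.

*Keywords:* Farkas' Lemma; Systems of linear inequalities; Linearly ordered rings; Linearly ordered modules; Injective modules

## 1. Introduction

Farkas' Lemma [9] describes the homogeneous linear inequalities that follow from finitely many given ones. Bartl [2,3] extended it to vector spaces over a linearly ordered, possibly skew, field, with the objective taking values in a linearly ordered vector space. Bartl and Dubey [5] then passed from fields to linearly ordered commutative rings; see also [4].

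To see what changes over a commutative ring $R$, take $\boldsymbol A\in R^{m\times n}$ and $\boldsymbol c\in R^n$ such that $\boldsymbol{Ax}\le\boldsymbol o$ implies $\boldsymbol c^T\boldsymbol x\le0$. The question that motivates [5] is whether $\boldsymbol A^T\boldsymbol u=\boldsymbol c$ has a non-negative solution. The result of [5], stated for general modules, solves $\boldsymbol A^T\boldsymbol u=r\boldsymbol c$ instead, with a positive $r$ that may depend on the objective. It requires a hypothesis which no associative ring with zero divisors satisfies [5, Remark 1].

We improve this result in three ways.

First, we remove the hypothesis and give one factor $r$ that serves all objectives, with values in all linearly ordered modules (Theorem 1). Apart from a trivial case, the factor has the form $td^2$, and the exponent cannot be lowered in general.

Second, we replace commutativity by a weaker condition. For associative rings without zero divisors, and for associative unital rings whose centre has none, the condition is also necessary (Theorem 2).

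Third, over associative unital rings, we characterize the modules and the rings for which $r=1$ always suffices (Theorems 3 and 4). Thus we find all such rings for which the motivating question of [5] has an affirmative answer for every matrix.

## 2. Notation

A *ring* $R$ is an abelian group with a biadditive multiplication. It need not be commutative, associative or unital. A *module* is an abelian group with a biadditive left action of $R$ such that $(\lambda\mu)x=\lambda(\mu x)$. A mapping $f$ from a module into a module, or into $R$, is *linear* iff it is additive and $f(\lambda x)=\lambda(fx)$. A linear mapping into $R$ is a *linear form*.

Throughout, $R$ is *linearly ordered*: its additive group is linearly ordered by $\le$, and products of non-negative elements are non-negative. A module $V$ is *linearly ordered* iff its additive group is linearly ordered by $\preceq$ and $\lambda u\succeq0$ whenever $\lambda\ge0$ and $u\succeq0$. We have $|\lambda\mu|=|\lambda||\mu|$. Hence a zero product remains zero when a factor is decreased in absolute value.

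As in [5], given a linear form $\alpha\colon W\to R$ and $u\in V$, we write $\iota u\alpha$ for the mapping $x\mapsto(\alpha x)u$. For $X,Y\subseteq R$, we let $XY=\{xy: x\in X,\ y\in Y\}$.

Given linear forms $\alpha_1,\dots,\alpha_m\colon W\to R$, a set $S\subseteq\{1,\dots,m\}$ and an index $l$, we put
$$K_S=\{x\in W:\alpha_ix=0\text{ for all }i\in S\},\qquad I_{S,l}=\alpha_l(K_S),$$
$$E=\alpha_1(W)+\dots+\alpha_m(W).$$
The sets $I_{S,l}$ and $E$ are left ideals of $R$. The linearity of the forms gives
$$(\lambda\mu)a=\lambda(\mu a)\qquad\text{for all }\lambda,\mu\in R\text{ and }a\in E.\tag{1}$$
So $E$ is both a module over $R$ and an associative ring.

## 3. A uniform discrete variant of Farkas' Lemma

We begin with the condition that replaces commutativity. Let $C$ be a non-zero subring of $R$ whose elements commute with all elements of $R$. Then $c(\lambda x)=\lambda(cx)$ holds in every module for $c\in C$ and $\lambda\in R$. We call a set $X\subseteq R$ *faithful* iff, for every positive $c\in C$, there is an $a\in X$ with $ca\ne0$. We call $C$ *ample* iff $I\cap C$ is faithful for every faithful left ideal $I$ of $R$.

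**Remark 1.** If $R$ is non-zero and commutative, then $C=R$ is ample, so the condition is void in the setting of [5]. The centre is ample in a linearly ordered skew field $D$. It is also ample in $D[[\varepsilon]]$ and in $D[\varepsilon]/(\varepsilon^n)$, where $\varepsilon$ is central and an element has the sign of its lowest non-zero coefficient. Indeed, every non-zero left ideal of the former ring contains a power of $\varepsilon$, and every proper left ideal of the latter is annihilated by $\varepsilon^{n-1}$.

For the rest of this section, let $C$ be ample and let $\alpha_1,\dots,\alpha_m$ be linear forms on a module $W$. The next lemma supplies the two constituents of the scaling factor.

**Lemma 1.** *There is a positive $t\in C$ that annihilates every non-faithful ideal $I_{S,l}$. Given such a $t$, if some $I_{S,l}$ is faithful, then there is a positive $d\in C$ that belongs to every faithful $I_{S,l}$ and satisfies $td^3>0$.*

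**Proof.** Each non-faithful $I_{S,l}$ has a positive annihilator in $C$. Let $t$ be the least of these finitely many elements, or any positive element of $C$ if there are none. Next, we claim that
$$X\subseteq E\cap C\text{ and }Y\subseteq E\text{ are faithful}\quad\Longrightarrow\quad XY\text{ is faithful}.\tag{2}$$
Given a positive $c\in C$, choose $x\in X$ with $cx\ne0$. As $cx\in C$, there is a $y\in Y$ with $(cx)y\ne0$, and $(cx)y=c(xy)$ by (1). This proves (2).

If $I,I'\subseteq E$ are faithful left ideals, then $I\cap I'$ contains the faithful set $(I\cap C)(I'\cap C)$. Hence the intersection of all faithful $I_{S,l}$ is faithful, and so is its intersection $J$ with $C$. By (2), there are $d_1,d_2,d_3\in J$ with $t(d_1d_2d_3)\ne0$. Take $d=\max_i|d_i|$. ∎

**Theorem 1** (*A Uniform Discrete Variant of Farkas' Lemma*)**.** *Let $R$ be a non-zero linearly ordered commutative ring or, more generally, a linearly ordered ring with an ample subring. Let $\alpha_1,\dots,\alpha_m\colon W\to R$ be linear forms. Then there is a positive $r\in R$ such that, for every linearly ordered module $V$ and every linear mapping $\gamma\colon W\to V$, statement* (A) *implies statement* (B$_r$)*:*

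(A) *Every $x\in W$ with $\alpha_1x\le0,\dots,\alpha_mx\le0$ satisfies $\gamma x\preceq0$.*

(B$_r$) *For some non-negative $u_1,\dots,u_m\in V$, we have*
$$r\gamma=\iota u_1\alpha_1+\dots+\iota u_m\alpha_m.$$

*For any $t$ and $d$ as in Lemma 1, one can take $r=td^2$. If no $I_{S,l}$ is faithful, one can take $r=t$.*

**Remark 2.** The vectors $u_i$ are uniform too. The proof constructs at most $\binom m{\lfloor m/2\rfloor}$ tuples $(w_1,\dots,w_m)\in W^m$, independently of $V$ and $\gamma$. Whenever (A) holds, one of these tuples gives (B$_r$) with $u_i=\gamma w_i$.

**Remark 3.** The factor may have to be a zero divisor. Order $R=\mathbb R[X,Y]/(X,Y)^2$ lexicographically by the coefficients of $1,X,Y$. Let $W=V=R$, $\alpha_1x=Xx$ and $\gamma x=Yx$. Then (A) holds, but $rY=Xu_1$ forces $r^2=0$. Corollary 1 below says when this can be avoided for matrices.

**Remark 4.** The induction in [5] involves products of pivots, and the hypothesis made there serves to keep such products positive. We instead fix one denominator $d$ in advance and maximize the objective over the vertices of a perturbed system. Perturbing the right-hand side is a classical device of the simplex method [6]. Measuring rank by ideals without annihilators goes back to McCoy [10].

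**Proof of Theorem 1.** Assume (A). If no $I_{S,l}$ is faithful, then $\alpha_l(\pm tx)=0$ for all $l$ and $x$. Hence $t\gamma x=\gamma(tx)=0$, and we take all $u_i=0$. Otherwise, fix $t$ and $d$ as in Lemma 1.

*Step 1: Reduction modulo the annihilator of $t$.* The set $P=\{a\in E:ta=0\}$ is a convex subgroup of $E$. It is a two-sided ideal of $E$, because $t(ab)=(ta)b$ and $t(ba)=b(ta)$ for $a,b\in E$. Thus $\bar E=E/P$ is a linearly ordered associative ring, in which the class of $a$ has the sign of $ta$. We denote the class of $d$ by $d$ again. It is central in $\bar E$, and $d,d^2,d^3$ are positive there.

The submodule $tV$ of $V$ is annihilated by $P$, since $a(tv)=(ta)v$. It is therefore a linearly ordered module over $\bar E$. Let $\beta_l\colon W\to\bar E$ be $\alpha_l$ followed by the quotient mapping, and let $\delta=t\gamma\colon W\to tV$. These mappings are linear over $E$. Applying (A) to $-tx$, we obtain
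$$\beta_1x\ge0,\ \dots,\ \beta_mx\ge0\quad\Longrightarrow\quad\delta x\succeq0.\tag{3}$$
In particular, $\delta$ vanishes wherever all the $\beta_l$ do.

*Step 2: Bases.* Call $S$ *independent* iff $I_{S\setminus\{i\},i}$ is faithful for each $i\in S$. The empty set is independent, and so is every subset of an independent set. We claim that
$$S\text{ is independent and }I_{S,l}\text{ is faithful}\quad\Longrightarrow\quad l\notin S\text{ and }S\cup\{l\}\text{ is independent}.\tag{4}$$
We have $l\notin S$ because $I_{S,l}\neq\{0\}$. Let $i\in S$, $y\in K_{S\setminus\{i\}}$ and $e\in I_{S,l}\cap C$. Choose $w\in K_S$ with $\alpha_lw=e$. The vector $ey-(\alpha_ly)w$ lies in $K_{(S\cup\{l\})\setminus\{i\}}$, and $\alpha_i$ takes the value $e(\alpha_iy)$ on it. So $I_{(S\cup\{l\})\setminus\{i\},i}$ contains $(I_{S,l}\cap C)I_{S\setminus\{i\},i}$, which is faithful by (2). This proves (4).

A *basis* is an independent set of the greatest cardinality. For every basis $S$ and every $i\in S$, choose
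$$y_i^S\in K_{S\setminus\{i\}}\quad\text{with}\quad\alpha_iy_i^S=d.$$
If $S$ is a basis, then no $I_{S,l}$ is faithful, by (4). Hence all the $\beta_l$, and also $\delta$, vanish on $K_S$. For every $x\in W$, the vector $dx-\sum_{i\in S}(\alpha_ix)y_i^S$ belongs to $K_S$. Therefore
$$d(\beta_lx)=\sum_{i\in S}(\beta_ix)(\beta_ly_i^S),\qquad d(\delta x)=\sum_{i\in S}(\beta_ix)(\delta y_i^S).\tag{5}$$

We also have an exchange property. If $i\in S$, $l\notin S$ and $\beta_ly_i^S\ne0$, then $t$ does not annihilate $I_{S\setminus\{i\},l}$. This ideal is thus faithful, and $(S\setminus\{i\})\cup\{l\}$ is a basis by (4).

*Step 3: Perturbation.* For positive integers $b_1,\dots,b_m$ and a basis $S$, define the vertex and its slacks by
$$x^S=\sum_{i\in S}b_iy_i^S,\qquad s_l^S=b_ld-\beta_lx^S\in\bar E.$$
Then $s_l^S=0$ for $l\in S$. We can choose the integers so that
$$|s_l^S|\ge d\qquad\text{for every basis }S\text{ and every }l\notin S.\tag{6}$$
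Indeed, $x^S$ does not depend on $b_l$ if $l\notin S$. With the other integers fixed, at most two values of $b_l$ give $|s_l^S|<d$. So at most $2m2^mN^{m-1}$ points of $\{1,\dots,N\}^m$ violate (6), which is less than $N^m$ for large $N$. We fix integers that satisfy (6).

*Step 4: Pivoting.* Let $S$ be a basis, let $i\in S$, and put $p_l=\beta_ly_i^S$. Let $B$ be the set of those $l\notin S$ for which $p_l$ is non-zero and has the sign opposite to that of $s_l^S$. We show that, if $B\ne\emptyset$, then there are a basis $S'$ and a $\theta\ge d$ in $\bar E$ such that:

(a) $ds_l^{S'}=ds_l^S+\theta p_l$ for all $l$, and $d(\delta x^S-\delta x^{S'})=\theta(\delta y_i^S)$;

(b) $s_l^S\ge0$ implies $s_l^{S'}\ge0$;

(c) $\theta p_l\ne0$ for all $l\in B$.

For $h\in B$, the set $S_h=(S\setminus\{i\})\cup\{h\}$ is a basis. Put $\theta_h=s_i^{S_h}$ and $x=x^S-x^{S_h}$. Then $\beta_lx=s_l^{S_h}-s_l^S$, which is zero for $l\in S\setminus\{i\}$ and is $\theta_h$ for $l=i$. So (5) gives (a) for $S_h$ and $\theta_h$. Taking $l=h$ there, we get
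$$\theta_hp_h=-ds_h^S.\tag{7}$$
The right-hand side has absolute value at least $d^2>0$ and has the sign of $p_h$. Hence $\theta_h>0$, and $\theta_h\ge d$ by (6). Moreover, $\theta_h|dp_h|\ge d^3>0$, so $dp_h\ne0$.

Now choose $h\in B$ with the least $\theta_h$, and put $S'=S_h$ and $\theta=\theta_h$. Then (a) holds, and (c) follows from $|\theta p_l|\ge|dp_l|>0$.

To prove (b), let $s_l^S\ge0$. If $p_l\ge0$, then $ds_l^{S'}\ge0$ by (a). If $p_l<0$, then $l\notin S$, so $l\in B$. In this case, (a) and (7) give $ds_l^{S'}\ge ds_l^S+\theta_lp_l=0$. On the other hand, $s_l^{S'}<0$ would give $ds_l^{S'}\le-d^2<0$ by (6). This proves (b).

*Step 5: A feasible basis exists.* Put $T(S)=\{l:s_l^S\ge0\}$, and call $S$ *feasible* iff $T(S)=\{1,\dots,m\}$. Let $T$ be maximal under inclusion among the sets $T(S)$, and suppose that some index $l$ is not in $T$. Among the bases with $T(S)=T$, take one with the greatest $s_l^S$.

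Since $\beta_lx^S>b_ld>0$, there is an $i\in S$ with $p_l=\beta_ly_i^S>0$. Step 4 applies, with $l\in B$. By (b) and the maximality of $T$, we have $T(S')=T$. By (a) and (c), we have $d(s_l^{S'}-s_l^S)=\theta p_l>0$. Thus $s_l^{S'}>s_l^S$, contrary to the choice of $S$.

*Step 6: An optimal basis.* Among the finitely many feasible bases, choose $S$ with the greatest $\delta x^S$. We claim that $d(\delta y_i^S)\succeq0$ for each $i\in S$.

Only the case $\delta y_i^S\prec0$ needs an argument. Then $\beta_ly_i^S<0$ for some $l$, by (3). Necessarily $l\notin S$ and $s_l^S>0$, so Step 4 applies. The basis $S'$ is feasible by (b). Using $d\le\theta$ and $\delta y_i^S\prec0$, we obtain
$$d(\delta y_i^S)\succeq\theta(\delta y_i^S)=d(\delta x^S-\delta x^{S'})\succeq0,$$
as claimed.

Put $w_i=d(ty_i^S)$ for $i\in S$ and $w_i=0$ for $i\notin S$. The vectors $u_i=\gamma w_i$ are non-negative by the claim. Multiplying the second equation of (5) by $d$ yields
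$$(td^2)(\gamma x)=\sum_{i=1}^m(\alpha_ix)u_i\qquad\text{for all }x\in W.$$
Finally, $td^2>0$ in $R$ because $d^2>0$ in $\bar E$. ∎

## 4. Sharpness of the result

We first examine the condition on the ring, and then the exponent of $d$.

**Theorem 2.** *Let $R$ be a non-zero linearly ordered associative ring. Assume that $R$ has no zero divisors, or that $R$ is unital and its centre is a ring without zero divisors. Then the following are equivalent:*

(i) *For all $m$, $W$, $V$, $\alpha_1,\dots,\alpha_m$ and $\gamma$, statement* (A) *implies* (B$_r$) *for some $r>0$.*

(ii) *Statement* (i) *holds for $m=2$.*

(iii) *The centre of $R$ is ample.*

**Remark 5.** If $R$ has no zero divisors, then (iii) says that every non-zero left ideal contains a non-zero central element. This can fail. Take the $\mathbb Q$-algebra generated by $X$ and $Y$ subject to $YX=2XY$, ordered by the coefficient of the lexicographically greatest monomial $X^iY^j$. Its centre is $\mathbb Q$, which meets $RX$ in zero only.

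**Proof of Theorem 2.** Theorem 1 shows that (iii) implies (i), and (i) contains (ii). Assume (ii), and let $C$ be the centre.

Given a left ideal $I$, put $W=V=R\times I$. Declare $(x,y)\succeq0$ iff $nx+y\ge0$ for all sufficiently large integers $n$. The sign of $nx+y$ is eventually constant, and it is eventually zero only for $x=y=0$. It follows that $V$ is a linearly ordered module.

Let $\alpha_1,\alpha_2$ be the projections and let $\gamma$ be the identity. Then (A) holds. From (B$_r$), we obtain $r>0$, $p\in R$ and $u\in I$ with
$$rx=xp\quad(x\in R),\qquad ry=yu\quad(y\in I).$$
Taking $x=1$, or taking $x=r$ and cancelling, we get $p=r$. So $r\in C$, and $C$ is non-zero.

Suppose that $I$ is faithful, and choose a positive $y\in I$ with $ry>0$. Then $y(2u-r)=ry>0$, whence $2u>r>0$. Also $u(r-u)=ru-uu=0$. Therefore $r(r-u)=0$, and $r^2=ru\in I\cap C$. As $C$ has no zero divisors, $I\cap C$ is faithful. ∎

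If $d$ annihilates no non-zero element of $tV$, then Step 6 gives $\delta y_i^S\succeq0$, and (5) gives (B$_{td}$). For general $V$, the second factor $d$ is needed.

**Proposition 1.** *In Theorem 1, the factor $td^2$ cannot be replaced by $td$, even if $R$ is an integral domain, $t=1$ and $m=3$.*

**Proof.** Let $a=(a_1,a_2,a_3)$ consist of algebraically independent real numbers with $a_1,a_2>0>a_3$. Put $F=\mathbb Q(a_1,a_2,a_3)$, and let $\tau>0$ be transcendental over $F$. Put
$$p=\bigl(1,\ \tau,\ -(a_1+a_2\tau)/a_3\bigr),\qquad H=p^\perp\subseteq\mathbb R^3.$$
Then $a\in H$, all $p_j$ are positive, and $1/p_1,1/p_2,1/p_3$ are linearly independent over $F$. With $e_i$ the unit vectors, let $y_{ij}=e_i-(p_i/p_j)e_j\in H$. Notice that $y_{jj}=0$ and $\sum_ia_iy_{ij}=a$.

Define $\pi\colon H\to\mathbb R$ through the cross product by $a\times h=\pi(h)p$. It is $\mathbb R$-linear and vanishes on $\mathbb Ra$. If $(j,i,k)$ is a cyclic permutation of $(1,2,3)$, then
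$$\pi(y_{ij})=-a_k/p_j,\qquad\pi(y_{kj})=a_i/p_j.\tag{8}$$
So the three numbers $\pi(\tau\sum_ly_{lj})$ are linearly independent over $F$. Hence there is an $F$-linear $\varphi\colon H\to\mathbb R$ that vanishes on $\mathbb Ra$ and satisfies $\varphi(\tau\sum_ly_{lj})=-1$ for each $j$. Order $H$ lexicographically, first by $\varphi$ and then by the three coordinates. Positive scalars from $F$ preserve this order. On the line $\mathbb Ra$, all positive real scalars do.

Order $\mathbb R[\varepsilon]$ by the lowest non-zero coefficient, and put
$$R=\mathbb Q+F\varepsilon+\varepsilon^2\mathbb R[\varepsilon],\qquad G=Fa+\tau\sum_{i,j}\mathbb Qy_{ij},$$
$$W=\mathbb Qa\varepsilon+G\varepsilon^2+\varepsilon^3H[\varepsilon],\qquad V=W/\varepsilon^4H[\varepsilon].$$
Order $V$ by the lowest non-zero coefficient as well. This makes $V$ a linearly ordered module. Indeed, if the product of two lowest terms has degree at most three, then the scalar coefficient lies in $F$ or the vector coefficient lies in $\mathbb Qa$.

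Let $\alpha_1,\alpha_2,\alpha_3\colon W\to R$ be the coordinates, and let $\gamma\colon W\to V$ be the quotient mapping. Since $\sum_ip_i(\alpha_ix)=0$ in $\mathbb R[\varepsilon]$, only $x=0$ satisfies all three constraints. Thus (A) holds. The ideal $I_{S,l}$ is zero if $l\in S$ or $|S|\ge2$. In the other cases, the vectors $\tau y_{lj}\varepsilon^2$ show that it contains $\tau\varepsilon^2$. So $t=1$ and $d=\tau\varepsilon^2$ are as in Lemma 1.

Suppose that (B$_d$) holds with $u_l=q_la\varepsilon+h_l\varepsilon^2+\cdots$, where $q_l\in\mathbb Q$ and $h_l\in G$. Evaluating at $x=a\varepsilon$, we get
$$\sum_la_lq_l=0,\qquad\sum_la_lh_l=\tau a.\tag{9}$$
Hence all $q_l=0$, and $u_l\succeq0$ gives $\varphi(h_l)\ge0$.

Write $h_l=f_la+\tau\sum_{i\ne j}c_{lij}y_{ij}$ with $f_l\in F$ and $c_{lij}\in\mathbb Q$. Apply $\pi$ to the second equation of (9). By (8) and the independence of the numbers $1/p_j$, we obtain
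$$a_k\sum_lc_{lij}a_l=a_i\sum_lc_{lkj}a_l$$
for each cyclic permutation $(j,i,k)$. By algebraic independence, $c_{iij}=c_{kkj}$, and all the other coefficients in this equation are zero. Denoting the common value by $\lambda_j$, we have
$$h_l=f_la+\tau\sum_j\lambda_jy_{lj}.$$
Now (9) gives $\sum_la_lf_l+\tau\sum_j\lambda_j=\tau$. As $\tau\notin F$, it follows that $\sum_j\lambda_j=1$. But then $\sum_l\varphi(h_l)=-1$, a contradiction. ∎

## 5. Farkas' Lemma without scaling

In this section, the ring $R$ is associative with a unit $1\ne0$, and all modules are unital. Statement (B$_1$) always implies (A). We ask when the two are equivalent.

A module $V$ is *FP-injective* [12] iff, for every $k$, each linear mapping from a finitely generated submodule of $R^k$ into $V$ extends to $R^k$. We also use Baer's criterion [1]: the module $V$ is injective iff each linear mapping from a left ideal into $V$ extends to $R$.

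**Theorem 3.** *Let $V$ be a linearly ordered module over a linearly ordered associative unital ring $R$.*

(a) *Statements* (A) *and* (B$_1$) *are equivalent for all $W$, $m$, $\alpha_1,\dots,\alpha_m$ and $\gamma$ iff $V$ is injective.*

(b) *They are equivalent for all such data with $W=R^n$, for every finite $n$, iff $V$ is FP-injective.*

**Remark 6.** Neither criterion involves the order. Every vector space is injective, so part (a) contains Bartl's theorem [2]. The case distinction in the induction below is taken from his proof [3].

**Proof of Theorem 3.** Let $V$ be injective, or let $V$ be FP-injective and $W=R^n$. We prove the following claim for disjoint index sets $S$ and $T$, by induction on $|T|$:

*If $\gamma x\preceq0$ for all $x\in K_S$ with $\alpha_ix\le0$ for $i\in T$, then $\gamma=\sum_{i\in S\cup T}\iota u_i\alpha_i$ for some $u_i\in V$ with $u_i\succeq0$ for $i\in T$.*

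If $T=\emptyset$, then $\gamma$ vanishes on $K_S$, so it factors through the image of $W$ in $R^S$. The induced mapping extends to $R^S$, and we let the $u_i$ be its values on the unit vectors.

Let $j\in T$. If the assumption holds for $S$ and $T\setminus\{j\}$, use induction and put $u_j=0$. Otherwise, there is a $z\in K_S$ with $\alpha_iz\le0$ for $i\in T\setminus\{j\}$ and $\gamma z\succ0$. Necessarily $\alpha_jz>0$. Apply the induction hypothesis to $S\cup\{j\}$ and $T\setminus\{j\}$. The resulting representation satisfies
$$(\alpha_jz)u_j=\gamma z-\sum_{i\in T\setminus\{j\}}(\alpha_iz)u_i\succ0,$$
so $u_j\succ0$. This proves the claim. The case $S=\emptyset$, $T=\{1,\dots,m\}$ shows that (A) implies (B$_1$).

Conversely, let $M\subseteq R^k$ be a submodule, let $f\colon M\to V$ be linear, and let $q\colon W\to M$ be a linear surjection. Take $\gamma=fq$, and take as forms the $k$ coordinates of $q$ and their negatives. Then (A) holds, and (B$_1$) provides an extension of $f$ to $R^k$. For (a), use $k=1$, $W=M$ and Baer's criterion. For (b), the module $M$ is finitely generated, so we can use $W=R^n$. ∎

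We return to matrices. Let $V=R$, $W=R^n$, $\alpha_ix=\sum_jx_ja_{ij}$ and $\gamma x=\sum_jx_jc_j$. Then (B$_1$) says that $\boldsymbol A^T\boldsymbol u=\boldsymbol c$ for a non-negative $\boldsymbol u$. We say that $R$ has the *property* $\mathrm F(m,n)$ iff (A) implies (B$_1$) for all $\boldsymbol A\in R^{m\times n}$ and $\boldsymbol c\in R^n$.

**Theorem 4.** *For a linearly ordered associative unital ring $R$, the following are equivalent:*

(i) *$\mathrm F(m,n)$ holds for all $m$ and $n$.*

(ii) *$\mathrm F(m,n)$ holds for $m,n\le2$.*

(iii) *For all $a,b,c\in R$, both of the following hold:*

- (iii.1) *if $xa=0$ implies $xc=0$ for all $x\in R$, then $c\in aR$;*
- (iii.2) *if $|b|\le|a|$ and $c\ne0$, then $\lambda b\in Ra$ and $\lambda c\ne0$ for some $\lambda\in R$.*

*If $R$ is commutative, they are also equivalent to each of the following:*

(iv) *$\mathrm F(1,1)$ holds.*

(v) *We have $b\in Ra$ whenever $0\le b\le a$, and every non-zero element of $R$ is invertible or is a zero divisor.*

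**Remark 7.** For a linearly ordered field $K$, the ring $K[\varepsilon]/(\varepsilon^n)$ satisfies (v). Farkas' Lemma therefore holds over it in its classical form, although the ring is excluded from [5] for $n\ge2$. A commutative ring satisfying (v) is a valuation ring. The FP-injectivity of such rings is known (see [7]), but we include the short argument that we need.

**Proof of Theorem 4.** Clearly, (i) implies (ii) and (iv).

Assume (ii). The forms $\pm xa$, with $\gamma x=xc$, give (iii.1). If (iii.2) fails for $a,b,c$, then (A) holds for the forms $\pm(x_1a+x_2b)$ and $\gamma x=x_2c$. So $au=0$ and $bu=c$ for some $u\in R$. Since $|b|\le|a|$, this gives $c=0$, a contradiction. Thus (iii) holds.

Assume (iii). By Theorem 3, statement (i) follows once $R$ is shown to be FP-injective. That is, given $\boldsymbol M\in R^{n\times k}$ and $\boldsymbol c\in R^n$ such that $\boldsymbol x^T\boldsymbol M=0$ implies $\boldsymbol x^T\boldsymbol c=0$, we must show that $\boldsymbol c\in\boldsymbol MR^k$. We use induction on $n$. If $\boldsymbol M$ is empty or zero, then $\boldsymbol c$ is zero.

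Otherwise, permute the rows and columns so that the upper left entry $a$ has the greatest absolute value. By (iii.1), all entries of the first row, and also $c_1$, belong to $aR$. Subtracting right multiples of the first column from the other columns and from $\boldsymbol c$, we may assume that
$$\boldsymbol M=\begin{pmatrix}a&0\\ \boldsymbol b&\boldsymbol M'\end{pmatrix},\qquad\boldsymbol c=\begin{pmatrix}0\\ \boldsymbol c'\end{pmatrix},\qquad|b_j|\le|a|\text{ for all }j.$$
Suppose that $\boldsymbol y^T\boldsymbol M'=0$ and $\boldsymbol y^T\boldsymbol c'\ne0$. With $\mu=\sum_j|y_j|$, we have $|\boldsymbol y^T\boldsymbol b|\le|\mu a|$. By (iii.2), there are $\lambda,\nu\in R$ with $\lambda\boldsymbol y^T\boldsymbol b=\nu a$ and $\lambda\boldsymbol y^T\boldsymbol c'\ne0$. The row $(-\nu,\lambda\boldsymbol y^T)$ then annihilates $\boldsymbol M$ but not $\boldsymbol c$, which is impossible. By induction, $\boldsymbol c'\in\boldsymbol M'R^{k-1}$, whence $\boldsymbol c\in\boldsymbol MR^k$.

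Now let $R$ be commutative, and assume (iv). If $0\le b\le a$, then $xa\le0$ implies $xb\le0$, so $b\in Ra$. If $a>0$ is not a zero divisor, then $xa\le0$ implies $x\le0$, so $1\in Ra$. This is (v).

Finally, assume (v). Then (iii.2) holds with $\lambda=1$, and of any two elements one divides the other. Suppose that $a$ and $c$ violate (iii.1). Then $a=sc$ with $s$ not invertible, so $sz=0$ for some $z\ne0$. If $z=\lambda c$, then $\lambda a=sz=0$, whence $z=\lambda c=0$, a contradiction. If $c=\lambda z$, then $a=\lambda sz=0$, whence $c=0\in aR$, a contradiction again. So (iii) holds. ∎

When $V=R$ and $r$ is not a zero divisor, statement (B$_r$) still implies (A). We can now decide when a factor of this kind is always available.

**Corollary 1.** *For a linearly ordered commutative associative unital ring $R$, the following are equivalent:*

(i) *Whenever $\boldsymbol{Ax}\le\boldsymbol o$ implies $\boldsymbol c^T\boldsymbol x\le0$, we have $\boldsymbol A^T\boldsymbol u=r\boldsymbol c$ for a non-negative $\boldsymbol u$ and a positive $r$ that is not a zero divisor.*

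(ii) *Whenever $0\le b\le a$, we have $rb\in Ra$ for a positive $r$ that is not a zero divisor.*

**Proof.** The case $m=n=1$ of (i) gives (ii). Assume (ii), and let $Q$ be the total ring of fractions of $R$. Order $Q$ by giving a fraction with a positive denominator the sign of its numerator. Then $Q$ satisfies condition (v) of Theorem 4. By clearing denominators, the implication assumed in (i) passes from $R^n$ to $Q^n$. So $\boldsymbol A^T\boldsymbol u=\boldsymbol c$ has a non-negative solution over $Q$. Clearing its denominators gives (i). ∎

## 6. Discussion

The closest earlier result is [5, Lemma 1]. It is the special case of Theorem 1 in which $R$ is commutative, the hypothesis on zero divisors holds, and $r$ is allowed to depend on $V$ and $\gamma$. Bartl returned to the subject, including zero divisors and a hypothesis on the ring, in [4]. We have not been able to consult the full text of that paper. To our knowledge, it contains neither the uniform factor nor the characterizations in Theorems 2–4.

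The theorem for skew fields [2,3], formally verified by Dvorak and Kolmogorov [8], follows from Theorem 1 with $t=d=1$. Thus one statement now covers both the skew fields of [2] and the commutative rings of [5].

Scowcroft [11] obtained analogues of Farkas' Lemma without scaling for the integers and for certain densely ordered rings, by combining inequalities with congruences. Theorem 4 is complementary to his work: it identifies the associative unital rings over which the inequalities alone suffice.

Theorem 1 settles the commutative case completely. For non-commutative rings outside the two classes of Theorem 2, we have shown only that an ample subring is sufficient.
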